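# A Sharp Agent-Density Threshold for Learning a Random Network as the Smallest Consistent Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marinakis, Giguère and Dudek proposed to recover the topology of a sensor network from ordered, anonymous detections by choosing the smallest graph that explains them. We determine how many agents this rule tolerates on a random network. Let a known number $N$ of agents perform independent stationary random walks, with exponential waiting times, on $G(n,p)$, where $np$ and $1/p$ are at least a fixed power of $\log n$. Let $m$ be the number of edges. If $Np\le 1/4-\varepsilon$, then with high probability the true graph is the unique smallest explanation after $O(m\log^4 n)$ observations. If $Np\ge 1/4+\varepsilon$, then with high probability a strictly smaller graph explains the first $e^{\Omega(1/p)}$ observations. For $\log n\le N\le n$, the sliding window formulation of the rule needs $e^{\Omega(N)}$ observations on either side of this threshold.

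**Key words:** sensor networks, topology inference, Occam's razor, phase transition, matchings

## 1 Introduction

This paper concerns the amount of data needed to learn the topology of a sensor network by parsimony. Indistinguishable agents move through the network, and we see only the order in which the sensors fire. Marinakis, Giguère and Dudek [1] propose to return the graph with the fewest edges on which $N$ agents could have produced this sequence. They argue that it is correct given infinitely many observations. They also ask how the number of observations required depends on the density of agents.

A small example shows why density matters. Suppose that one agent triggers $A$ and then $B$, after which a second triggers $C$ and then $D$. If $B$ happens to be adjacent to $C$, a single agent can account for all four events. The other agent is then spare, and an explanation may station it elsewhere to avoid using a true edge. In a long sequence, freeing an agent requires an unbroken succession of such coincidences.

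We show that, for independent random walks on a random graph of edge density $p$, such successions appear abruptly at $Np=1/4$. Section 3 gives the model and the range of $p$. Below the threshold, $O(m\log^4 n)$ observations eliminate every competing graph (Theorem 1). This is optimal up to the logarithmic factor, since the edges traversed so far always form a consistent graph. Above it, the smallest graph is wrong for $e^{\Omega(1/p)}$ observations (Theorem 2). An arbitrarily small relative increase in $N$ can therefore take the cost of the rule from nearly linear in $m$ to exponential in $N$. No better way of searching for the smallest graph can avoid this.

## 2 Background

Early methods for topology inference use timing, either through correlations between detections [2] or through sampled trajectories combined with Occam's razor [3]. The order-only problem and its sliding window formulation are from [1]. Statistical inference from interleaved Markov chains is studied by Batu, Guha and Kannan [4]. Martin, Pryer and Zanetti [5] infer wireless topologies from counts of consecutive transmissions. We know of no published finite-sample analysis of the smallest consistent graph.

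The closest mathematical work concerns planted matchings. For exponential weights, Moharrami, Moore and Xu [6] found a transition at parameter value $4$. Semerjian, Sicuro and Zdeborová [7] related such transitions to branching random walks. Ding, Wu, Xu and Yang [8] proved the information-theoretic threshold.

We borrow from this work the idea of counting alternating paths below the threshold and growing them above it, and our constant $4$ has the same origin. Our problem differs in two ways. A competing graph may create links of its own choosing, and above the threshold the alternating paths must persist for an exponentially long time.

We also use the classical reduction of path covers to matchings [9], with the deficiency form of Hall's theorem [10]: a maximum bipartite matching leaves exactly $\max_X(|X|-|\text{neighbours of }X|)$ left vertices unmatched, where $X$ ranges over sets of left vertices.

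## 3 Problem Definition

The network is an undirected simple graph $G=(V,E)$ with $n$ vertices and $m$ edges. (The problem in [1] is phrased for directed graphs, but its correctness argument traverses edges both ways.) We write $\Gamma(v)$ for the neighbourhood of $v$, and $\pi(v)=\deg(v)/2m$. We make the following assumptions.

1. $G$ is drawn from $G(n,p)$, where $d=np$ and $1/p$ are both at least $\log^{400}n$. The exponent is not optimized.
2. Each of $N$ independent agents jumps to a uniformly chosen neighbour at the times of a rate-one Poisson process. The walks are stationary and defined for all real times.
3. Each jump is an *observation* at the vertex reached. The data are the vertices of the first $T$ observations after time $0$, in order.

Equivalently, a uniformly chosen agent moves at each step. A simple graph $H$ on $V$ is *consistent* if the data can be partitioned into at most $N$ subsequences, each a walk in $H$.

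For an observation $x$, let $x^-$ and $x^+$ be the previous and next observations of the same agent. We write $x\prec y$ if $x$ is earlier than $y$ and their vertices are adjacent in $G$. The *schedule* is the collection of all agents' jump times.

Put $\kappa=\log^{-200}n$. We call $G$ *typical* if:

- all degrees are $d(1\pm\log^{-3}n)$;
- any two distinct vertices have at most $\kappa d/2$ common neighbours;
- $G$ contains a 4-cycle;
- the random walk has spectral gap at least $1/2$.

The first three properties hold with high probability by standard estimates. The last holds because the gap is $1-o(1)$ when $np/\log n\to\infty$ [11]. On a typical graph the transition probabilities satisfy

$$|P_t(u,v)/\pi(v)-1|\le 2ne^{-t/2}.\tag{1}$$

Throughout, $\varepsilon\in(0,1/4)$ is fixed and $n\to\infty$. Except in Section 5.1, we work with a fixed typical graph.

## 4 Below the Threshold

In this section $Np\le 1/4-\varepsilon$.

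### 4.1 A Counting Test for Consistency

We inspect the data around one moment, which we temporarily call time $0$. An observation at time $-s$ has *age* $s$. Let $L=\lceil A\log n\rceil$, where $A=A(\varepsilon)$ is large, and call $[-L,12]$ the *frame*.

Let $X_0$ consist of all observations after time $0$ and the last observation of each agent before time $0$. Let $X$ be the smallest superset of $X_0$ such that

$$x\in X\ \text{ and }\ x\prec y\quad\Longrightarrow\quad y^-\in X.\tag{2}$$

A *chain* of length $k$ is a sequence of distinct observations $x_0,\dots,x_k$ before time $0$, with $x_0\in X_0$, such that each $x_l^+$ ($l\ge1$) occurs after $x_{l-1}$ and before time $0$. Chains depend only on the schedule. A chain is *open* if $x_{l-1}\prec x_l^+$ for all $l\ge1$. Every member of $X$ before time $0$ ends an open chain.

A chain is *short* if $k\le L$, it lies in the frame, and each of its agents has at most $3L$ observations in the frame. The frame is *good* if:

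- every agent has at most $3L$ observations in it;
- every vertex is observed in it by at most $L$ agents;
- every member of $X$ before time $0$ ends an open short chain.

Goodness is determined by the agents' observations in the frame, since it fails as soon as the construction of $X$ calls for an earlier one.

For $v\in V$ and $S\subseteq V\setminus\{v\}$ we define two counts. Both are set to zero if the frame is not good.

- $\mathrm{gain}(v,S)$ counts the observations $y$ at $v$ during $(0,12]$ such that $y^-$ is in $\Gamma(v)\setminus S$ and no member of $X$ earlier than $y$ is in $S$.
- $\mathrm{loss}(v,S)$ counts the observations at $v$ before time $0$ that are later than some member of $X$ in $S\setminus\Gamma(v)$.

**Lemma 1** *If $H$ is consistent with data that include the frame, then*
$$\sum_v\mathrm{gain}(v,\Gamma_H(v))\le\sum_v\mathrm{loss}(v,\Gamma_H(v)).$$

*Proof.* Assume that the frame is good, and restrict all sets to the data. The set $X^+$ of true successors of members of $X$ has size $|X|-N$, because $X$ contains the final observation of every agent. Let $Y$ be the set of observations that are later than, and $H$-adjacent to, some member of $X$. Consistency gives $|Y|\ge|X|-N$. Hence $|X^+\setminus Y|\le|Y\setminus X^+|$.

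Every gain belongs to $X^+\setminus Y$. If $y\in Y\setminus X^+$, then $y^-\notin X$, so $y$ is before time $0$. By (2), the edge of $H$ that puts $y$ in $Y$ is not in $G$. Thus $y$ is a loss. ∎

### 4.2 Counting Chains

A chain may return to an agent that it has already used. The next lemma controls the resulting dependence. Put $\sigma=2\kappa^{1/60}$, so that $\sigma L^3=o(1)$.

**Lemma 2** *Take a simple graph of maximum degree at most $4$, with a rooted spanning tree and $r$ further edges. Map the root to $v\in V$, and map each other node to a uniform neighbour of its parent's image. Call the map valid if the further edges are mapped to edges of $G$. Then $\Pr(\text{valid})\le\sigma^r$. For a non-root node $z$ and a vertex $w\ne v$,*

$$\Pr(\text{valid},\ z\mapsto w)\le\begin{cases}(2/d)\,\sigma^r&\text{if $z$ is a child of the root},\\ (2/d)\,\sigma^{r+1}&\text{if } w\notin\Gamma(v).\end{cases}$$

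*Proof.* Expose the nodes with parents before children. Consider a further edge $ab$, where $a$ is exposed later and has parent $a'\ne b$. Validity requires one of two events:

- $a'$ and $b$ have the same image, which we charge to the later of these two nodes;
- their images differ and $a$ is mapped to a common neighbour of them, which we charge to $a$.

Either event has conditional probability at most $\kappa$ when its node is exposed. No node is charged more than $20$ times. Summing over the choices of events gives $\Pr(\text{valid})\le2^r\kappa^{r/20}$.

Requiring $z\mapsto w$ contributes a factor $2/d$ and displaces at most one factor $\kappa$. If $z$ is a child of the root, expose it second. No event of positive probability is then charged to it, so nothing is displaced.

Suppose that $w\notin\Gamma(v)$. Then $z\mapsto w$ requires $z$ to have a grandparent. Either that grandparent is mapped to $w$, or the parent is mapped to a common neighbour of two distinct vertices. Thus $\Pr(z\mapsto w)\le(2/d)2\kappa$. Finally, $\min(2\kappa,\,2^r\kappa^{r/20-1})\le\sigma^{r+1}$. ∎

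Consider a short chain of length $k$ in which $r$ steps return to an agent already used. Define its *weight* as $W=p^{k-r}\sigma^r$. Form a graph on the frame observations of its agents by joining consecutive observations of each agent, and joining $x_{l-1}$ to $x_l^+$ for each $l$. Omitting the $r$ returning links leaves a spanning tree.

This graph has $O(\log^2n)$ nodes. By the degree bounds, given the schedule, each valid placement of it has probability $(1+o(1))p^{k-r}/n$ times its probability in Lemma 2, for any choice of root. Therefore, given the schedule,

$$\Pr(\text{open},\ x_k\text{ at }w)\le(1+o(1))W/n.\tag{3}$$

Let $y$ be another frame observation of one of the chain's agents. Rooting at $y$ gives, for distinct non-adjacent $v,w$,

$$\Pr(\text{open},\ x_k\text{ at }w,\ y\text{ at }v)\le 3\sigma W/(nd).\tag{4}$$

If $y$ is after time $0$ and $y^-\ne x_k$ is in the frame, adding the further edge $x_ky$ gives

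$$\Pr(\text{open},\ x_k\prec y,\ y^-\text{ at }u,\ y\text{ at }v)\le3\sigma W/(nd).\tag{5}$$

Bounds (4) and (5) also hold, with $W=1$, when the chain is replaced by a single observation in $(0,12]$ whose agent has at most $3L$ frame observations.

**Lemma 3** *Let the sums below run over short chains, and let $s$ be the age of a chain's end. Then*

$$\mathbb E\sum_{\text{length }k}We^{s/2}\le2N(1-\varepsilon)^k,\qquad \mathbb E\sum_{\text{length}\ge1}W\le(1+o(1))N,\qquad \mathbb E\sum Ws\le(4+o(1))N.$$

*Proof.* We use the Mecke formula [12]: the expected sum over tuples of distinct Poisson points is the integral over their positions, with those points added to the process.

Fix the agents of a chain and the pattern of coincidences among the points $x_l,x_l^+$. The chain requires an empty interval after each $x_l$, ending at $x_l^+$, or at time $0$ if $l=0$. The intervals belonging to one agent are disjoint, so each contributes a factor $e^{-\text{length}}$.

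Thus $x_0$ contributes $Ne^{-s}ds$. A step to a new agent contributes at most the operator $NpK$, where

$$(K\psi)(s)=\int_0^s\!\int_t^\infty e^{-(s'-t)}\psi(s')\,ds'\,dt.$$

Here $s,t,s'$ are the ages of $x_{l-1},x_l^+,x_l$. For $\varphi(s)=e^{s/2}$ we have

$$K\varphi=4(\varphi-1),\qquad (K1)(s)=s.$$

A returning step has at most $L+1$ choices of agent. Each of $t,s'$ is either integrated over $[0,L]$ or equals one of at most $2L+1$ points already named. Since $t<\min(s,s')$, we have $e^{-(s'-t)}\varphi(s')\le\varphi(s)$. Such a step therefore maps $\varphi$ to at most $\zeta\varphi$, where $\zeta=\sigma(L+1)(3L+1)^2=o(1)$.

Integrate from the last step to the first, using $\int_0^\infty e^{-s}\varphi(s)\,ds=2$. The first sum is at most $2N(4Np+\zeta)^k$, which proves the first bound.

As $\varphi\ge\max(1,s)$, chains with a returning step contribute at most
$$2N\sum_k\big[(4Np+\zeta)^k-(4Np)^k\big]=o(N)$$
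to the other two sums. For the remaining chains, iterating $\varphi=1+(K/4)\varphi$ gives $\sum_{k\ge1}(K/4)^k1\le\varphi-1$. Consequently $\sum_{k\ge0}(K/4)^ks\le4(\varphi-1)$. Integrating against $Ne^{-s}ds$ gives $N$ and $4N$. ∎

**Lemma 4** *The frame is good with probability at least $1-n^{-10}$.*

*Proof.* The first two conditions fail with probability at most $Ne^{-L}+n/L!$, by Poisson and binomial tail bounds. Except with probability $Ne^{-L/2}$, every agent also has an observation in $[-L,-L/2]$.

On these events, an open chain that is not short has a short initial segment that either has length $L$ or ends at age at least $L/2$. By (3) and Lemma 3, the expected number of such segments is at most $3N[(1-\varepsilon)^L+e^{-L/4}/\varepsilon]$. A large $A$ gives the claim. ∎

### 4.3 Correctness of the Smallest Graph

Put $\nu=N/(nd)$. For a proposed neighbourhood $S$ of $v$, let $i=|\Gamma(v)\setminus S|$ and $j=|S\setminus\Gamma(v)|$ count the deleted and added edges.

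**Lemma 5** *For large $n$ and all $v,S$,*
$$\mathbb E\,\mathrm{loss}\le\nu j,\qquad \mathbb E(\mathrm{gain}-\mathrm{loss})\ge\nu\left[2(i-j)+\frac{i+j}{50}\right].$$

*Proof.* Both counts vanish if $i=j=0$, so assume otherwise.

*Losses.* A loss $y$ follows the end of an open short chain at one of $j$ vertices. If that end has age $s$, agents outside the chain supply at most $(1+o(1))Ns/n$ such observations in expectation. By (3) and Lemma 3, their total contribution is at most $(4+o(1))jN^2/n^2=(4Np+o(1))\nu j$.

Agents in the chain offer $O(L^2)$ choices of $y$. By (4), they contribute $O(L^2\sigma\nu j)=o(\nu j)$. This proves the first bound.

*Gains.* Let $h=|S|/\deg v$, and define the non-increasing function
$$g(h)=(1-h/4)_+\int_0^{12}e^{-h(t+1)/4}\,dt.$$
We claim that

$$\mathbb E\,\mathrm{gain}\ge\nu i\,g(h)-o(\nu(i+j)).\tag{6}$$

We may assume $h<4$. Observations $y$ at $v$ with $y^-$ in $\Gamma(v)\setminus S$ occur at rate $(1+o(1))\nu i$. Fix such a $y$ at time $t\in(0,12]$, together with its agent's trajectory. We test two conditions on the other $N-1$ agents.

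The first is that none has a member of $X_0$ in $S$ before time $t$. This has probability $q^{N-1}$, where $q\ge1-(t+1)\pi(S)=1-O(p)$. Hence $q^{N-1}\ge e^{-h(t+1)/4}-o(1)$.

The second is that no open short chain of positive length, formed from these agents, ends in $S$. A short chain uses at most $L+1$ agents, and the rest are independent of it. By (3) and Lemma 3, the probability that the first condition holds and the second fails is at most
$$(1+o(1))\frac{|S|}{n}\,N\,q^{N-L-2}\le(h/4+o(1))\,q^{N-1}.$$
The expected number of $y$ passing both tests is thus at least $\nu i(g(h)-o(1))$. By Lemma 4 and Cauchy–Schwarz, frames that are not good account for $O(Nn^{-5})=o(\nu)$ of this.

In a good frame, a passing $y$ is a gain unless there is an earlier $x$ in $S$ of one of two kinds. Either $x$ ends an open short chain containing the agent of $y$, or $x$ is that agent's own observation after time $0$. In both cases $x\ne y^-$. If $x$ is outside $\Gamma(v)$, apply (4) to its $j$ possible vertices. Otherwise apply (5) to the $i$ possible vertices of $y^-$. The expected number of these $y$ is $O(L^2\sigma\nu(i+j))$, which proves (6).

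*Comparison.* It remains to check that $i(g(h)-2)+j\ge(i+j)/40$. Direct evaluation gives
$$g(1)>2.2,\qquad g(1.5)>1.1,\qquad g(2)>0.6,\qquad g(3)>0.1.$$
If $j\le i$, then $h\le1$ and the first value suffices. If $j\ge3i$, then $j-2i\ge(i+j)/4$. Otherwise put $z=j/i\in(1,3)$. Since $i\le\deg v$, we have $h\le z$. The last three values give $g(z)+z-2\ge0.1$, and $0.1\,i\ge(i+j)/40$. ∎

These lemmas lead to the first half of the threshold.

**Theorem 1** *Under assumptions 1–3, let $Np\le1/4-\varepsilon$. There is a constant $C=C(\varepsilon)$ such that, with high probability, for every $T\ge Cm\log^4n$ the only consistent graph with at most $m$ edges is $G$.*

*Proof.* Take $M=\lceil C'L^3/\nu\rceil$ successive frames, separated by gaps of length $L$. With high probability they lie within the first $4NLM=O(m\log^4n)$ observations. By (1), they can be coupled to independent stationary frames with failure probability at most $2MNne^{-L/2}=o(1)$.

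For fixed $v,S$, both counts lie in $[0,3L^2]$ and have mean at most $13\nu(i+j)$. If $C'$ is large, Chernoff's bound and Lemma 5 give

$$\sum_{\text{frames}}(\mathrm{gain}-\mathrm{loss})\ge M\nu\left[2(i-j)+\frac{i+j}{100}\right]\tag{7}$$

except with probability $n^{-4(i+j)}$. For each $v$, at most $n^k$ sets $S$ have $i+j=k$. So with high probability (7) holds for all $v$ and $S$.

Let $H\ne G$ have at most $m$ edges, and sum (7) over $v$ with $S=\Gamma_H(v)$. The terms $i-j$ sum to $2m-2|E(H)|\ge0$, and the terms $i+j$ have a positive sum. Gains therefore exceed losses in some frame. By Lemma 1, $H$ is inconsistent. ∎

## 5 Above the Threshold

### 5.1 Spare Agents

In this subsection $N=\lceil(1/4+\varepsilon)/p\rceil$, and probabilities refer to the graph and the agents jointly. Let $F_t$ consist of the last observation of each agent before time $t$. We first show that a set which nearly satisfies (2) spreads backwards in time.

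**Lemma 6** *There are constants $0<\delta<\gamma<1$ and $c>0$ such that, outside an event of probability $e^{-cN}$, either $G$ is not typical or the following holds.*

*Let $U$ be any five vertices, $I$ any set of at least $(1-\delta)N$ agents, and $X$ any set of observations. Suppose that (2) holds whenever $y$ belongs to an agent in $I$, $y$ is not in $U$, and $y^-$ is before time $-1$. Then $|F_0\setminus X|\le\gamma N$ implies $|F_{-1}\setminus X|\le\gamma N$.*

*Proof.* *Parameters.* Let $Q$ be the $\ell\times\ell$ matrix with entries $Q_{ab}=\Delta e^{-\Delta(b-a)_+}$. It is diagonally similar to the symmetric matrix with entries $\Delta e^{-\Delta|a-b|/2}$. Its Perron root $\Lambda$ is therefore at least the mean row sum of that matrix, which tends to $\Delta\coth(\Delta/4)>4$ as $\ell\to\infty$. Choose $\Delta$, $\ell$ and $\alpha\in(0,1/2)$ so that

$$(1-\alpha)^5(1/4+\varepsilon)e^{-2\Delta}\Lambda>1.\tag{8}$$

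Let $f$ be a positive vector with $fQ=\Lambda f$ and $\sum_af_a=1$. We will choose $\eta$ small, then $\gamma\le\alpha/2$ small, and then $D$ large. Set $\delta=\gamma/6$.

*An idealized construction.* Fix sets of agents $J\subseteq I'$ with $|J|\ge(1-2\gamma)N$, and use only agents in $I'$. Suppose for now that consecutive observations of an agent are adjacent, and that all other pairs are adjacent independently with probability $p$.

Let cell $k$ be the time interval $(-1-k\Delta,\,-1-(k-1)\Delta]$. We build disjoint generations $0,\dots,D$, where generation $k$ contains $\lceil\eta f_aN\rceil$ observations in cell $k+a$ for each $a\le\ell$. Generation $0$ is chosen from the members of $F_0$ belonging to $J$. Generation $k+1$ is chosen from unused observations $z$ such that $x\prec z^+$ for some $x$ in generation $k$. We always choose the earliest eligible observations.

An agent's member of $F_0$ lies in any given one of the first $\ell$ cells with probability at least $\Delta e^{-1-\ell\Delta}$. For small $\eta$, generation $0$ can therefore be built except with exponentially small probability.

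Next count the observations in cell $k+1+b$ whose successor is later than all of cell $k+a$. This count is a sum of independent contributions from the agents. Each has mean at least $e^{-2\Delta}Q_{ab}$ and bounded second moment. Except with exponentially small probability, the count is at least $(1-\alpha)^2e^{-2\Delta}Q_{ab}N$.

All generations together use at most $2\eta N$ observations in any cell. For small $\eta$, at least $(1-\alpha)^3e^{-2\Delta}Q_{ab}N$ of those counted remain unused.

When we process generation $k$, the adjacencies from its members to later observations are still unexposed. A candidate whose successor is later than $t\le2\eta N$ of its members is eligible with probability $1-(1-p)^t\ge(1-\alpha)pt$, independently of other candidates. By (8), the expected number of eligible candidates in cell $k+1+b$ is at least
$$(1-\alpha)^4\,p\sum_a\eta f_aN\,e^{-2\Delta}Q_{ab}N\ \ge\ \frac{\eta f_bN}{1-\alpha}.$$
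By Chernoff's bound, all generations can be built except with probability $O(D)e^{-c_1N}$. Here $c_1\in(0,1)$ does not depend on $\gamma$ or $D$.

Now consider each agent's first observation $y$ after time $-1$. Call the agent *missed* if no generation contains an $x\prec y$. Each generation misses $y$ with conditional probability at most $(1-p)^{\eta N}\le e^{-\eta/4}$, independently across agents. The probability that all generations are built and more than $\gamma N/2$ agents are missed is at most $2^Ne^{-\eta D\gamma N/8}$. This is at most $e^{-N}$ for large $D$. We say that the construction *succeeds* if all generations are built and at most $\gamma N/2$ agents are missed.

*Transfer to $G(n,p)$.* The construction uses an agent's observations only from time $-1-(D+\ell)\Delta$ up to its first observation after time $-1$. Call these observations *relevant*.

Examine the agents in order. Call one *clean* if it has at most $\log n$ relevant observations, and their vertices differ from each other and from those of earlier clean agents. On a typical graph, each agent fails to be clean with conditional probability $o(1)+O(\log^2n/d)=o(1)$. So at most $\delta N$ agents are unclean, except with probability $e^{-N}$.

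Fix $I'$, $J$, and a schedule giving $I'$ a total of $q\le N\log n$ relevant observations. Fix a placement of these at distinct vertices. It traverses $q-|I'|$ distinct edges. For a typical graph $G_0$ containing those edges, the joint probability of $G_0$ and the placement is
$$e^{o(N)}\,n^{-|I'|}d^{-(q-|I'|)}\Pr(G=G_0)=e^{o(N)}\,n^{-q}\Pr(G=G_0\mid G\text{ contains those edges}).$$
The conditional law on the right produces exactly the idealized adjacencies. Sum over the at most $n^q$ placements and average over schedules. The probability that $G$ is typical, all agents of $I'$ are clean, and the construction fails is at most $e^{-c_1N+o(N)}$. For small $\gamma$ there are at most $e^{c_1N/2}$ pairs $(I',J)$, so we can exclude this event for all of them.

*Conclusion.* Given $U$, $I$ and $X$, let $I'$ consist of the clean agents in $I$ with no relevant observation in $U$. Then $|I'|\ge(1-2\delta)N-5\ge(1-3\delta)N$. Let $J$ consist of those agents of $I'$ whose member of $F_0$ is in $X$, so that $|J|\ge(1-2\gamma)N$.

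By induction, every generation lies in $X$. So does the member of $F_{-1}$ of every agent of $I'$ that is not missed. Hence $|F_{-1}\setminus X|\le3\delta N+\gamma N/2=\gamma N$. ∎

A partition of the observations in $[0,\Theta]$ into walks *respects* $U$ if each observation in $U$ directly follows its true predecessor, or starts its walk when that predecessor is before time $0$.

**Lemma 7** *Let $\Theta\le e^{cN/2}$. With high probability, for every set $U$ of five vertices, the observations in $[0,\Theta]$ have a partition into at most $(1-\delta)N$ walks in $G$ that respects $U$.*

*Proof.* Retain all true links into observations in $U$. Form a bipartite graph whose left side consists of the observations with no retained outgoing link, and whose right side consists of those outside $U$. Join $x$ to $y$ if $x\prec y$. A matching, together with the retained links, gives a partition with one walk for each unmatched left vertex.

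If the claim fails, Hall's theorem gives a left set $X$ whose neighbourhood $Y$ satisfies $|X|-|Y|>(1-\delta)N$. Each member of $X\setminus F_\Theta$ has its true successor in $Y$. Hence
$$|F_\Theta\setminus X|+|\{y\in Y:y^-\notin X\}|<\delta N.$$
Let $I$ consist of the agents that appear in neither of these two sets. Then (2) holds for every $y$ outside $U$ that belongs to $I$ and has $y^-$ before time $\Theta$.

With high probability, the translates of Lemma 6 hold at all non-negative times among $\Theta,\Theta-1,\dots$. Applying them in turn shows that $X$ contains an observation before time $0$, a contradiction. ∎

### 5.2 Trading Spare Agents for an Edge

We return to arbitrary $N$ and a fixed typical graph. Choose vertices $U=\{1,2,3,4,5\}$ such that $12,23,34,41,15$ are edges. Let $H$ be obtained from $G$ by deleting $23$ and $15$, and adding $35$ if it is absent. Then $H$ has fewer than $m$ edges.

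**Lemma 8** *There is a constant $c'>0$ with the following property. Let $\log n\le s\le N$, $T\le e^{c's}$ and $\Theta=2T/N$. With high probability, any partition of the observations in $[0,\Theta]$ into $q$ walks in $G$ that respects $U$ can be changed into a partition into at most $q+s$ walks in $H$.*

*Proof.* Let $B=\lfloor s/4\rfloor$ and $\beta=B/1000$. Divide time into intervals of length $2m\beta/N$. Let $\xi$ count one agent's crossings of a given edge, in a given direction, during one interval. Then $\mathbb E\xi=\beta/N$.

By (1), the expected count from any starting vertex is at most $8\log n/d+2\beta/N\le10^{-3}$. The strong Markov property gives $\Pr(\xi\ge k)\le(\beta/N)10^{-3(k-1)}$ for $k\ge1$. Hence $\mathbb Ee^{\theta\xi}\le\exp((\theta+O(\theta^2))\beta/N)$ for $|\theta|\le1$.

The total over all agents is therefore $(1\pm0.01)\beta$, except with probability $e^{-\Omega(s)}$. At most $T+1$ intervals meet $[0,\Theta]$. For small $c'$, with high probability this estimate holds in all of them, for all five edges and both directions.

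List the crossings of the five edges from $\{1,3\}$ to $\{2,4,5\}$ in order of arrival. If a crossing's departure observation is before time $0$, temporarily prepend it to its walk. Cut the list into blocks of $B$ crossings. A full block contains at least $196$ whole intervals and meets at most $204$. Each edge thus accounts for between $0.19B$ and $0.21B$ of its crossings.

Delete these links. Reconnect the departures of each full block to the arrivals of the next full block as follows.

1. Link the at most $0.42B$ arrivals at $2$ to departures from $1$, of which there are at least $0.57B$.
2. Link the at most $0.21B$ arrivals at $5$ to departures from $3$, of which there are at least $0.38B$.
3. Link the arrivals at $4$ to the remaining departures, which are equal in number.

All new links go forward in time along edges of $H$, and the net loss is at most $2B$ links. Treat the opposite direction in the same way, linking departures from $2$ to arrivals at $1$, departures from $5$ to arrivals at $3$, and departures from $4$ to the rest.

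Because the partition respected $U$, no use of $23$ or $15$ remains. The number of walks has grown by at most $4B\le s$. Removing the prepended observations does not increase it. ∎

Together, the last two lemmas give the second half of the threshold.

**Theorem 2** *Under assumptions 1–3, let $Np\ge1/4+\varepsilon$. There is a constant $c''=c''(\varepsilon)>0$ such that, with high probability, a graph with fewer than $m$ edges is consistent with the data for every $T\le e^{c''/p}$.*

*Proof.* Let $N_0=\lceil(1/4+\varepsilon)/p\rceil$, $T=\lfloor e^{c''/p}\rfloor$ and $\Theta=2T/N$, with $c''$ small. With high probability $[0,\Theta]$ contains at least $T$ observations.

Apply Lemma 7 to $N_0$ of the agents, and keep the true walks of the others. This gives at most $N-\delta N_0$ walks respecting $U$. Lemma 8, with $s=\lfloor\delta N_0\rfloor$, turns them into at most $N$ walks in $H$. Consistency passes to prefixes of the data. ∎

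Lemma 8 also measures the cost of overestimating the number of agents, an effect seen in the simulations of [1]. Suppose that $N+s$ walks are allowed, where $\log n\le s\le N$. Applied to the true walks, the lemma shows that with high probability the smallest graph is wrong for $e^{\Omega(s)}$ observations, whatever the value of $Np$.

## 6 The Sliding Window Approach

In place of the smallest consistent graph, [1] seeks a small set of edges containing a pair from each window of $N+1$ consecutive observations. Its greedy method repeatedly adds the pair that covers the most uncovered windows. This relaxation loses the guarantee of Theorem 1.

**Theorem 3** *Under assumptions 1–3, let $\log n\le N\le n$. There is an absolute constant $c_0>0$ such that, with high probability, for all $T\le e^{c_0N}$ both the greedy cover and the optimal cover have fewer than $m/2$ edges.*

*Proof.* The agent labels in a window are independent and uniform. The expected number of agents appearing at least twice is $(1-2/e+o(1))N$. By the bounded differences inequality, this number exceeds $N/5$ except with probability $e^{-\Omega(N)}$.

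Given the labels, the first two observations of these agents in the window span independent uniform edges of $G$. Since $N=o(m)$, at least $N/10$ of these edges are distinct, except with probability $e^{-\Omega(N)}$. For small $c_0$, with high probability this holds in every window.

In any collection of windows, some edge then covers a fraction at least $N/(10m)$. The greedy method stops after at most $1+(10m/N)\log T<m/2$ choices, and the optimal cover is no larger. ∎

The failure above the threshold is not caused by a lack of information. Two consecutive observations are at $(u,v)$ with probability
$$(1-1/N)\,\pi(u)\pi(v)+\frac{\mathbf 1[uv\in E]}{2mN}.$$
The first term is $(1-1/N+o(1))/n^2$ for every pair. When $Np$ is bounded, the second term is $\Omega(n^{-2})$ on edges. By (1), we can sample $O(n^2\log n)$ almost independent pairs, spaced $O(\log n)$ time units apart. Chernoff's bound shows that thresholding their tallies recovers $G$ with high probability. For bounded $Np$, a statistical rule of the kind considered in [1,5] thus needs only $O(Nn^2\log^2n)$ observations.

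## 7 Conclusion

For independent walks with exponential waiting times on $G(n,p)$, in the range of Section 3, the smallest graph rule has a sharp threshold at $Np=1/4$. Below it, nearly linearly many observations suffice. Above it, spare agents conceal an edge for $e^{\Omega(1/p)}$ observations. The set-covering formulation has an exponential cost even where the exact rule is fast.

Several questions remain. Our results are asymptotic, and do not cover the critical value itself or the small planar graphs simulated in [1]. Theorem 2 rules out exact recovery, but does not determine how many edges the smallest graph gets wrong. It would also be useful to know how the threshold depends on the distribution of waiting times.
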